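# Learning on Manifolds without Activations: Linear Neurons Make Controllable Neural ODEs Universal on Closed Manifolds of Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural ODE can be confined to a manifold by letting its neurons scale prescribed tangent vector fields. Elamvazhuthi, Zhang, Oymak and Pasqualetti showed that such a model approximates every diffeomorphism isotopic to the identity, provided that the fields are bracket generating and shallow networks with the given activation are dense. We determine how far these hypotheses can be weakened.

On a closed connected manifold of dimension at least two, every nonconstant locally Lipschitz activation, including the identity, gives this approximation property exactly when the fields are controllable. In dimension one there is a single exception: an affine activation on a uniformly rotated ellipse. If the neurons see only a nonconstant smooth feature of the state, the exact condition in dimension at least two is controllability together with observability. In particular, almost any one fixed linear feature is enough.

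The proofs rest on a bracket identity that produces multiplication operators from collinear vector fields. For $S^2$ and $SO(3)$ we also find all linear features for which two rotation fields and one linear neuron are universal. The results are qualitative and give no bound on the depth.

## 1. Introduction

A learned model of a rotating mechanical system must return points of a manifold, such as the sphere or the rotation group. One way to enforce this is to fix tangent vector fields $g_1,\dots,g_m$, usually suggested by the mechanics, and to learn only their scalar coefficients. Elamvazhuthi et al. (2023) take each coefficient to be one neuron with time-dependent weights. They prove that the resulting neural ODE approximates every diffeomorphism isotopic to the identity. They assume that the fields are bracket generating, and that shallow networks with the chosen activation approximate functions together with their first derivatives. Their proof uses the neurons to imitate the arbitrary feedback laws in the theorem of Agrachev and Caponigro (2009), which itself needs only controllability.

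Some hypothesis of nonlinearity looks unavoidable. Shallow networks are dense only for non-polynomial activations (Leshno et al., 1993), and a Euclidean neural ODE with an affine activation computes affine maps. For affine-invariant Euclidean architectures, nonlinearity is exactly the condition for universal interpolation (Cheng et al., 2023). Cai and Tai (2026) characterize the fixed nonlinear fields that give universal approximation when added to all affine fields.

A second line of work considers finitely many fields with coefficients that depend only on time. Density of the generated Lie algebra then implies universal approximation (Agrachev and Sarychev, 2022; Agrachev and Kazandjian, 2026). This density has been verified for specially designed families on $\mathbb R^d$, on tori and on $S^2$ (Agrachev and Sarychev, 2022), and for designed pairs of fields on compact homogeneous spaces (Jiang and Chen, 2026). These constructions do not cover a model whose fields $g_i$ are given in advance.

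In this paper we show that on a closed connected manifold of dimension at least two the activation can be removed, for every controllable family of smooth fields. This is a consequence of Theorem 4, which gives necessary and sufficient conditions for universality in every dimension. It applies to every nonconstant locally Lipschitz activation and every nonconstant smooth feature map. The conditions are controllability, observability, and the exclusion of one system on the circle. Theorem 7 treats other architectures in dimension at least two. If a family contains fields $X$ and $fX$ with $Xf\not\equiv0$, then it approximates all diffeomorphisms isotopic to the identity, with all derivatives, exactly when it can steer pairs of points.

Several ingredients have earlier sources. When all its fields are collinear, our bracket identity reduces to a classical Wronskian identity for vector fields on the line. The idea of recovering multiplication operators from polynomials in adjoint operators is due to Razmyslov (1994). We allow one field in the identity to be arbitrary, and use compactness to show that the resulting operator is nonzero. Finding a module inside a Lie algebra and spreading it by a transitive group is a standard strategy, as in Kaliman and Kutzschebauch (2008). We also use a local form of the argument of Nachbin (1949) and the mollification argument of Leshno et al. (1993). Lie groups generated by output feedback for linear systems were studied by Brockett (1976). The exceptional system on the circle is familiar from the theory of coupled oscillators (Marvel et al., 2009).

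## 2. Notation

Throughout, $M\subset\mathbb R^d$ is a compact connected smooth manifold without boundary, of dimension $n\ge1$. The group ${\rm Diff}_0(M)$ consists of the endpoints of smooth paths of diffeomorphisms that start at the identity. The spaces $C^\infty(M)$ and ${\rm Vec}(M)$ of smooth functions and vector fields carry the $C^\infty$ topology.

We write $Zf$ for the derivative of $f$ along $Z$, and $[Y,Z]f=Y(Zf)-Z(Yf)$. The flow of $Z$ is $e^{tZ}$, and its push-forward by a diffeomorphism $\Phi$ is $\Phi_*Z$. For a subspace $\mathfrak h\subset{\rm Vec}(M)$, set
$$\mathfrak h(x)=\{Z(x):Z\in\mathfrak h\},\qquad \mathfrak h_x=\{Z\in\mathfrak h:Z(x)=0\}.$$

For $\mathcal V\subset{\rm Vec}(M)$, let ${\rm Gr}(\mathcal V)$ be the group generated by the flows of the fields in $\mathcal V$. Let $\overline{\rm Gr}(\mathcal V)$ be its $C^\infty$ closure in the diffeomorphism group, and define
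$$\mathfrak p(\mathcal V)={\rm span}\{\Phi_*Z:\Phi\in{\rm Gr}(\mathcal V),\ Z\in\mathcal V\},$$
$$\mathfrak g(\mathcal V)=\{Z\in{\rm Vec}(M):e^{tZ}\in\overline{\rm Gr}(\mathcal V)\text{ for all }t\}.$$
By Lemma A.2, $\mathfrak g(\mathcal V)$ is a closed Lie algebra containing $\mathfrak p(\mathcal V)$.

We use the orbit theorem (Sussmann, 1973): for complete smooth fields on any manifold, each orbit of ${\rm Gr}(\mathcal V)$ is a connected immersed submanifold, with tangent space $\mathfrak p(\mathcal V)(x)$ at $x$. It has the following consequences.

- **(O1)** ${\rm Gr}(\mathcal V)$ is transitive on $M$ if and only if $\mathfrak p(\mathcal V)(x)=T_xM$ for all $x$.
- **(O2)** If $n\ge2$, the space of ordered pairs of distinct points is connected. Hence ${\rm Gr}(\mathcal V)$ is transitive on it if and only if evaluation $\mathfrak p(\mathcal V)\to T_xM\oplus T_yM$ is onto for all $x\ne y$.
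- **(O3)** A solution of $\dot x=\sum_iu_i(t)Z_i(x)$, with $Z_i\in\mathcal V$ and $u_i$ piecewise continuous, stays in one orbit. Indeed, near each time the equation can be solved inside the current orbit, and solutions are unique.

We call a Lie algebra $\mathfrak g\subset{\rm Vec}(M)$ *primitive* if $\mathfrak g(x)=T_xM$ for all $x$ and, whenever $x\neq y$, the subalgebras $\mathfrak g_x$ and $\mathfrak g_y$ together generate $\mathfrak g$. Finally, for a smooth map $\theta:M\to\mathbb R/2\pi\mathbb Z$, we put
$$\mathcal P_\theta={\rm span}\{1,\cos\theta,\sin\theta\}.$$

## 3. Problem Formulation

Fix vector fields $g_1,\dots,g_m$ on $M$, an activation $\sigma:\mathbb R\to\mathbb R$, and a feature map $h=(h_1,\dots,h_p):M\to\mathbb R^p$. We study the neural ODE
$$\dot x=\sum_{i=1}^m a_i(t)\,\sigma\big(w_i(t)^Th(x)+b_i(t)\big)\,g_i(x),\qquad t\in[0,1],\tag{1}$$
with piecewise constant weights $a_i,b_i\in\mathbb R$ and $w_i\in\mathbb R^p$. The choice $h(x)=x$ is the model of Elamvazhuthi et al. (2023). Other choices describe neurons with frozen input weights, or with access to only part of the state.

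Let $\Gamma$ be the set of time-one maps of (1). The model is *universal* if every $\Psi\in{\rm Diff}_0(M)$ is a uniform limit of maps in $\Gamma$.

**Problem 1.** For which $\sigma$, $h$ and $g_1,\dots,g_m$ is the model (1) universal?

We work under the following assumption.

**Assumption 2.** The fields $g_i$ and the map $h$ are smooth, and $h$ is not constant. The activation $\sigma$ is locally Lipschitz and not constant.

Write $G_0={\rm Gr}(\{g_1,\dots,g_m\})$. The answer involves three properties.

- The fields are *controllable* if $G_0$ is transitive on $M$. By the Chow–Rashevskii theorem, bracket generating fields are controllable.
- The system is *observable* if for all $x\neq y$ there is $\Phi\in G_0$ with $h(\Phi(x))\ne h(\Phi(y))$. This is the usual notion of Hermann and Krener (1977).
- The model is of *Möbius type* if $\sigma$ is affine and there is a diffeomorphism $\theta:M\to\mathbb R/2\pi\mathbb Z$ such that every $g_i$ is a constant multiple of $\partial_\theta$ and every $h_j$ lies in $\mathcal P_\theta$. This requires $n=1$.

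## 4. Analysis

Under Assumption 2, the right-hand side of (1) is a Lipschitz tangent field on a compact manifold, so solutions are unique and global. Scaling the $a_i$ rescales or reverses time. Thus $\Gamma$ is the group generated by the flows of (1) with constant weights.

The idea of the proof is as follows. When $\sigma$ is affine, sums of neurons stay in a fixed finite-dimensional space, so they cannot imitate a general feedback law. We obtain multiplication from brackets instead. For a field $X$, an arbitrary field $Z$ and any three functions $u_1,u_2,u_3$, Lemma A.7 gives
$$\sum_{\rm cyclic}\big[[u_1X,u_2X],[u_3X,Z]\big]=-\omega(Z)\,X,$$
where $\omega$ is a one-form. No derivative of $Z$ survives. A Lie algebra containing the three fields $u_kX$ is therefore invariant under the pointwise linear map $Z\mapsto\omega(Z)X$. Compactness provides a choice of the $u_k$ for which this map is nonzero. Its products and Lie derivatives then supply enough multiplication operators to localize. The outcome is the following proposition, proved in the appendix.

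**Proposition 3.** *Let $\mathcal V\subset{\rm Vec}(M)$. Suppose that $\mathfrak g=\mathfrak g(\mathcal V)$ is primitive and contains $X$ and $fX$, where $f\in C^\infty(M)$ and $Xf\not\equiv0$. Then one of the following holds.*

1. *$\mathfrak g={\rm Vec}(M)$.*
2. *There is a diffeomorphism $\theta:M\to\mathbb R/2\pi\mathbb Z$ such that $X$ is a nonzero constant multiple of $\partial_\theta$ and $\mathfrak g=\mathcal P_\theta\,\partial_\theta$.*

Our main result solves Problem 1 under Assumption 2.

**Theorem 4.** *Under Assumption 2, the model (1) is universal if and only if the fields are controllable, the system is observable, and the model is not of Möbius type. If these conditions hold and $\sigma$ is smooth, then $\Gamma$ is dense in ${\rm Diff}_0(M)$ in the $C^\infty$ topology.*

*Proof.* Necessity is Lemma A.4. For sufficiency, let $\mathcal V$ consist of all the fields $g_i$ and $h_jg_i$. If $\sigma$ is not affine, include the fields $h_j^2g_i$ as well. By Lemmas A.2 and A.3, it is enough to prove that $\mathfrak g=\mathfrak g(\mathcal V)$ equals ${\rm Vec}(M)$.

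By Lemma A.5, $\mathfrak g$ is primitive. Since $G_0$ is transitive and $h$ is not constant, there are $X\in\{g_1,\dots,g_m\}$ and $f\in\{h_1,\dots,h_p\}$ with $Xf\not\equiv0$. Thus Proposition 3 applies.

Suppose that its second alternative holds. Since $h_jX\in\mathfrak g$, every $h_j$ lies in $\mathcal P_\theta$. In particular, $f$ is a trigonometric polynomial of degree exactly one. Write $g_i=u_i\partial_\theta$. Both $u_i$ and $fu_i$ lie in $\mathcal P_\theta$, and degrees add under multiplication, so $u_i$ is constant. Finally $f^2X\notin\mathfrak g$, so $\sigma$ is affine. The model is then of Möbius type, which was excluded. ∎

If $h(x)=x$, observability is automatic. This gives the exact range of validity of the conclusion of Elamvazhuthi et al. (2023), for connected $M$ and nonconstant locally Lipschitz $\sigma$.

**Corollary 5.** *Let $h(x)=x$ and let Assumption 2 hold. Then (1) is universal if and only if the fields are controllable, with one exception. It is not universal when $\sigma$ is affine, $M$ is an ellipse $x=c+v_1\cos\theta+v_2\sin\theta$, and all the $g_i$ are constant multiples of $\partial_\theta$.*

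The input weights of the neurons do not have to be trained either.

**Corollary 6.** *Let $n\ge2$, and suppose that $x\mapsto w^Tx$ attains its maximum over $M$ at exactly one point. This holds for almost every $w\in\mathbb R^d$. Then for every controllable family of smooth fields, the time-one maps of*
$$\dot x=\sum_{i=1}^m\big(a_i(t)\,w^Tx+b_i(t)\big)\,g_i(x),$$
*with $a_i,b_i$ piecewise constant, are $C^\infty$ dense in ${\rm Diff}_0(M)$.*

*Proof.* The convex function $w\mapsto\max_{x\in M}w^Tx$ is differentiable almost everywhere. At a point of differentiability every maximizer equals the gradient, so the maximizer is unique.

Take $h(x)=w^Tx$ and $\sigma(s)=s$. Given $x\neq y$, choose $\Phi\in G_0$ sending $x$ to the maximizer. Then $h(\Phi(y))<h(\Phi(x))$, so the system is observable. Apply Theorem 4. ∎

Proposition 3 uses only one neuron. It therefore also applies when the other channels have different features, or none.

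**Theorem 7.** *Let $n\ge2$. Suppose that $\mathcal V\subset{\rm Vec}(M)$ contains $X$ and $fX$, where $f\in C^\infty(M)$ and $Xf\not\equiv0$. Then ${\rm Gr}(\mathcal V)$ is $C^\infty$ dense in ${\rm Diff}_0(M)$ if and only if it is transitive on ordered pairs of distinct points.*

*Proof.* Write $\mathfrak p=\mathfrak p(\mathcal V)$ and $\mathfrak g=\mathfrak g(\mathcal V)$. If the group is transitive on pairs, then (O2) shows that $\mathfrak g$ maps onto $T_xM\oplus T_yM$ for $x\ne y$. Hence $\mathfrak g=\mathfrak g_x+\mathfrak g_y$, and $\mathfrak g$ is primitive. Since $n\geq2$, Proposition 3 gives $\mathfrak g={\rm Vec}(M)$, and Lemma A.2 gives density.

Conversely, assume density. The closure $\bar{\mathfrak p}$ is then invariant under ${\rm Diff}_0(M)$, and hence under brackets with arbitrary smooth fields. As $X\neq0$, for each $x$ there is $Z\in\bar{\mathfrak p}$ with $Z(x)\ne0$. Taking $Y$ supported near $x$, we can give $[Y,Z]$ any value at $x$ while it vanishes at $y$. Exchanging the two points shows that $\bar{\mathfrak p}$ maps onto $T_xM\oplus T_yM$. So does $\mathfrak p$, because the target is finite-dimensional. Now apply (O2). ∎

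For analytic systems this has the following concrete form.

**Corollary 8.** *Let $n\ge2$, and let $M$, the fields $g_i$ and a scalar feature $f$ be real analytic. Suppose that the fields are controllable, the system is observable through $f$, and the fields $\Phi_*g_1$, $\Phi\in G_0$, span every tangent space. Then the time-one maps of*
$$\dot x=a_0(t)f(x)g_1(x)+\sum_{i=1}^ma_i(t)g_i(x),\tag{2}$$
*with piecewise constant $a_i$, act transitively on ordered pairs of distinct points. If also $g_1f\not\equiv0$, they are $C^\infty$ dense in ${\rm Diff}_0(M)$.*

*Proof.* Let $\mathfrak p=\mathfrak p(\{fg_1,g_1,\dots,g_m\})$ and fix $x\ne y$. For $\Phi\in G_0$, the field
$$(\Phi^{-1})_*\big((f-f(\Phi(y)))\,g_1\big)$$
belongs to $\mathfrak p_y$. Consequently,
$$\big((\Phi^{-1})_*g_1\big)(x)\in\mathfrak p_y(x)\tag{3}$$
whenever $f(\Phi(x))\ne f(\Phi(y))$.

Any $\Phi\in G_0$ belongs to a family $\Phi_t=e^{t_1g_{i_1}}\circ\dots\circ e^{t_Ng_{i_N}}$, $t\in\mathbb R^N$, that also contains a map separating $x$ from $y$ in this sense. To obtain it, concatenate words for the two maps. The analytic function $t\mapsto f(\Phi_t(x))-f(\Phi_t(y))$ is then nonzero on a dense set. By continuity, (3) holds for every $\Phi\in G_0$.

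Thus $\mathfrak p_y(x)=T_xM$ for all $x\ne y$, and (O2) gives transitivity on pairs. The last statement follows from Theorem 7. ∎

## 5. Examples

We apply the results to the two manifolds used in the experiments of Elamvazhuthi et al. (2023), and to tori. The matrices
$$B_1=\begin{bmatrix}0&-1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad B_2=\begin{bmatrix}0&0&1\\0&0&0\\-1&0&0\end{bmatrix}$$
generate $\mathfrak{so}(3)$, and the conjugates $QB_1Q^T$, $Q\in SO(3)$, span it. In the first two examples, therefore, the fields are controllable and the spanning condition of Corollary 8 holds.

**Example 1: The sphere.** On $S^2$, fix $w\ne0$ and consider
$$\dot x=a_0(t)(w^Tx)B_1x+a_1(t)B_1x+a_2(t)B_2x.$$
*This model is universal if and only if $w$ is not parallel to $e_3$.*

The feature $f=w^Tx$ has a unique maximizer, so the system is observable. We have $g_1f=w^TB_1x$, which vanishes identically exactly when $w$ is parallel to $e_3$. In all other cases Corollary 8 applies. If $w$ is parallel to $e_3$, all three fields are divergence free. Their flows preserve area, and so do uniform limits of these flows.

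**Example 2: The rotation group.** On $SO(3)$, fix $W\in\mathbb R^{3\times3}$, put $f(R)={\rm tr}(W^TR)$, and consider
$$\dot R=a_0(t)f(R)B_1R+a_1(t)B_1R+a_2(t)B_2R.$$
*This model is universal if and only if ${\rm rank}\,W\ge2$.*

The rotations span $\mathbb R^{3\times3}$. Hence $f(QR)=f(QR')$ for all $Q\in SO(3)$ exactly when $RW^T=R'W^T$. A rotation is determined by its restriction to a plane, but not by its restriction to a line. The system is therefore observable exactly when ${\rm rank}\,W\ge2$. In that case $W^TB_1\ne0$, so $g_1f\not\equiv0$ and Corollary 8 applies.

If $W$ has rank one, Theorem 4 shows that no model of the form (1) with these fields and this feature is universal. If $W=0$, the flows are left translations.

**Example 3: Tori and the circle.** On the $n$-torus, take $g_i=\partial/\partial\varphi_i$ and $h=\sum_j\sin\varphi_j$. This feature has a unique maximizer. For $n\ge2$, Theorem 4 shows that the $2n$ fields $g_i$ and $hg_i$ generate a dense subgroup of ${\rm Diff}_0$. Agrachev and Sarychev (2022, Section 6.2) use these fields together with $\sin\varphi_i\,g_i$ and $\sin2\varphi_i\,g_i$. The additional $2n$ fields can thus be dropped when $n\ge2$. For $n=1$ the reduced system is of Möbius type, and it is not universal.

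**Discussion.** The examples also show where the improvements stop.

- The activation cannot in general be constant. On $S^2$, model (1) with the fields $B_1x,B_2x$ then produces only rotations.
- The condition $Xf\not\equiv0$ cannot be dropped from Theorem 7. In Example 1 with $w=e_3$, the group is transitive on pairs by Corollary 8, yet it preserves area.
- Compactness cannot be dropped. On $\mathbb R^n$, the coordinate fields with $h(x)=x$ are controllable and observable, but an affine activation produces only affine maps.

The positive results in Examples 1 and 2 carry over to the geometric Euler networks of Elamvazhuthi et al. (2023). These have layers $x\mapsto\exp\big(\Delta t\sum_iu_i(x)B_i\big)x$, and Lemma A.1 applies on each interval of constant weights. Three trained parameters per layer therefore suffice in both examples, given enough layers.

## 6. Conclusion

For smooth fields and nonconstant smooth features on a closed connected manifold of dimension at least two, universality of the model (1) is equivalent to controllability and observability. The choice of a nonconstant locally Lipschitz activation plays no role. In dimension one, the Möbius system is the only further obstruction. The proofs give no estimate of the depth or of the size of the weights, so it remains open how much a nonlinear activation improves the rate of approximation. It would also be useful to classify the exceptions on noncompact manifolds.

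## Appendix A. Supplementary Results

The first two lemmas are standard.

**Lemma A.1.** *Let $Z_t$ be a smooth time-dependent vector field on $M$ with time-one map $P$. Let $\Phi_{t,s}:M\to M$ be jointly smooth in $(t,s,x)$, with $\Phi_{t,0}={\rm id}$ and $\partial_s\Phi_{t,s}|_{s=0}=Z_t$. Then, in the $C^\infty$ topology,*
$$\Phi_{(N-1)/N,\,1/N}\circ\dots\circ\Phi_{0,\,1/N}\longrightarrow P\qquad(N\to\infty).$$

*Proof.* Each step differs from the exact flow over that step by $O(N^{-2})$. Gronwall's inequality gives a total uniform error of $O(N^{-1})$.

The induced maps on $r$-jets form a smooth one-step method for the induced differential equation on $r$-jets. The exact solutions that start at the jets of the identity stay in a compact set. The same estimate therefore applies to the $r$-jets, for every $r$. ∎

**Lemma A.2.** *The set $\mathfrak g(\mathcal V)$ is a closed Lie algebra. It contains $\mathcal V$ and is invariant under $\overline{\rm Gr}(\mathcal V)$. If it equals ${\rm Vec}(M)$, then ${\rm Gr}(\mathcal V)$ is $C^\infty$ dense in ${\rm Diff}_0(M)$.*

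*Proof.* The set contains $\mathcal V$ and is stable under scalar multiplication by definition. It is closed because flows depend continuously on their fields. It is invariant because $e^{t\Phi_*Z}=\Phi\circ e^{tZ}\circ\Phi^{-1}$. Lemma A.1, applied to $e^{sY}\circ e^{sZ}$, gives stability under sums. Stability under brackets follows from
$$[Y,Z]=\lim_{t\to0}\frac{(e^{-tY})_*Z-Z}{t}.$$
Finally, every element of ${\rm Diff}_0(M)$ is the time-one map of some $Z_t$. Apply Lemma A.1 with $\Phi_{t,s}=e^{sZ_t}$. ∎

The next three lemmas concern the model (1), under Assumption 2.

**Lemma A.3.** *Let $\mathcal V$ consist of the fields $g_i$ and $h_jg_i$, together with the fields $h_j^2g_i$ if $\sigma$ is not affine. Then ${\rm Gr}(\mathcal V)$ lies in the uniform closure of $\Gamma$. If $\sigma$ is smooth, it lies in the $C^\infty$ closure.*

*Proof.* The uniform closure $\bar\Gamma$ of $\Gamma$ in the homeomorphism group is a group. Let $\mathfrak l$ be the set of Lipschitz fields whose flows lie in $\bar\Gamma$. For Lipschitz fields we have $|e^{sY}e^{sZ}(x)-e^{s(Y+Z)}(x)|\le Cs^2$, so the argument of Lemma A.1 shows that $\mathfrak l$ is a vector space. By Gronwall's inequality, $\mathfrak l$ contains every Lipschitz field that is a uniform limit of its elements.

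Every field $\sigma(w^Th+b)g_i$ belongs to $\mathfrak l$. Taking $w=0$ gives $g_i\in\mathfrak l$. Let $\tilde\sigma$ be the convolution of $\sigma$ with a smooth compactly supported mollifier. Riemann sums show that $\tilde\sigma(w^Th+b)g_i\in\mathfrak l$.

Since $\sigma$ is not constant, we can choose the mollifier and $b$ so that $\tilde\sigma'(b)\ne0$. Then
$$\frac{\tilde\sigma(b+\delta h_j)-\tilde\sigma(b)}{\delta}\longrightarrow\tilde\sigma'(b)\,h_j\qquad(\delta\to0),$$
which gives $h_jg_i\in\mathfrak l$. If $\sigma$ is not affine, we can similarly arrange $\tilde\sigma''(b)\neq0$. Second differences then give $h_j^2g_i\in\mathfrak l$.

If $\sigma$ is smooth, take $\tilde\sigma=\sigma$. The difference quotients converge in $C^\infty$, and we use Lemma A.2 for the family of constant-weight fields in place of $\mathfrak l$. ∎

**Lemma A.4.** *If the model (1) is universal, then the fields are controllable, the system is observable, and the model is not of Möbius type.*

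*Proof. Controllability.* By (O3), every map in $\Gamma$ preserves each orbit of $G_0$. Suppose that $G_0$ is not transitive, and let $k$ be the largest dimension of an orbit. If $k=0$, then $\Gamma$ is trivial.

If $k=n$, the complement of an open orbit is a nonempty proper closed set that is invariant under $\Gamma$. Uniform limits of maps in $\Gamma$ send this set into itself, whereas ${\rm Diff}_0(M)$ is transitive.

Suppose that $0<k<n$. The orbits of dimension $k$ fill an open set and foliate it. Choose a foliation chart $U\cong\mathbb R^k\times\mathbb R^{n-k}$. An orbit meets $U$ in countably many plaques, so a connected subset of $U$ that lies in one orbit lies in one plaque. Let $c$ be a compact arc in a plaque. Choose $\Psi\in{\rm Diff}_0(M)$, supported in $U$, that sends the endpoints of $c$ to different plaques. If $\Phi\in\Gamma$ were sufficiently close to $\Psi$, then $\Phi(c)$ would lie in $U$ and in one orbit, with endpoints in different plaques. This is impossible.

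*Observability.* Suppose that $x\ne y$ and $h(\Phi(x))=h(\Phi(y))$ for all $\Phi\in G_0$. Fix weights, let $x(t)$ solve (1) from $x$, and put
$$u_i(t)=a_i(t)\,\sigma\big(w_i(t)^Th(x(t))+b_i(t)\big).$$
Let $y(t)$ solve $\dot y=\sum_iu_i(t)g_i(y)$ from $y$. By (O3), applied to the diagonal action on $M\times M$, we have $h(x(t))=h(y(t))$ for all $t$. Hence $y(t)$ also solves (1).

It follows that $h(\Phi(x))=h(\Phi(y))$ for every $\Phi\in\Gamma$, and for every uniform limit of such maps. But $h$ is not constant, and ${\rm Diff}_0(M)$ is transitive on ordered pairs of distinct points. So some $\Psi\in{\rm Diff}_0(M)$ violates this equality.

*Möbius type.* In this case the right-hand side of (1) lies in $\mathcal P_\theta\partial_\theta$ at all times. In the variable $z=e^{i\theta}$, the equation is a Riccati equation. Its flow consists of Möbius transformations, which preserve the cross-ratio of any four distinct points. A diffeomorphism that changes one such cross-ratio cannot be approximated. ∎

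**Lemma A.5.** *Suppose that the fields are controllable and the system is observable. If $\mathcal V$ contains all the fields $g_i$ and $h_jg_i$, then $\mathfrak g=\mathfrak g(\mathcal V)$ is primitive.*

*Proof.* By (O1), $\mathfrak g(x)=T_xM$ for every $x$. Let $x\ne y$, and let $\mathfrak h\subset\mathfrak g$ be a subalgebra containing $\mathfrak g_x$ and $\mathfrak g_y$. After moving $x$, $y$ and $\mathfrak h$ by an element of $G_0$, we may assume that $h_j(x)\ne h_j(y)$ for some $j$. Both $(h_j-h_j(x))g_i$ and $(h_j-h_j(y))g_i$ belong to $\mathfrak h$. Subtracting them gives $g_i\in\mathfrak h$ for all $i$.

Since $\mathfrak h\supset\mathfrak g_x$, it is the kernel of the surjection
$$\pi:\mathfrak g\to T_xM/\mathfrak h(x),\qquad \pi Z=Z(x)+\mathfrak h(x).$$
The map $[g_i,\cdot\,]$ preserves $\mathfrak h$. There is therefore an endomorphism $B$ of this finite-dimensional quotient with $\pi[g_i,Z]=B\pi Z$ for all $Z\in\mathfrak g$.

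For $Z\in\mathfrak h$, the fields $Z_t=(e^{-tg_i})_*Z$ lie in $\mathfrak g$ and satisfy $\partial_tZ_t=[g_i,Z_t]$. Thus $\pi Z_t$ solves $\dot z=Bz$ with $z(0)=0$, and so $Z_t\in\mathfrak h$ for all $t$.

We have shown that $\mathfrak h$ is invariant under $G_0$. It therefore contains all the fields $\Phi_*g_i$ with $\Phi\in G_0$. By (O1), $\mathfrak h(x)=T_xM$, and hence $\mathfrak h=\mathfrak g$. ∎

Primitivity enters the proof of Proposition 3 through the following lemma.

**Lemma A.6.** *Let $\mathfrak g$ be primitive and let $U\subset M$ be open. Let $A\subset C^\infty(U)$ satisfy $ZA\subset A$ for all $Z\in\mathfrak g$. If some element of $A$ has nonzero differential at $x\in U$, then $A$ separates $x$ from every other point of $U$.*

*Proof.* Put $\mathfrak h=\{Z\in\mathfrak g:(Za)(x)=0\text{ for all }a\in A\}$. This is a subalgebra, because $A$ is invariant. It contains $\mathfrak g_x$, and it is proper because $\mathfrak g(x)=T_xM$.

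Suppose that $a(x)=a(y)$ for all $a\in A$. Then $(Za)(x)=(Za)(y)=0$ for all $Z\in\mathfrak g_y$, so $\mathfrak g_y\subset\mathfrak h$. Primitivity forces $y=x$. ∎

From now on, fix a smooth field $X$ and write $u'=Xu$. For a triple $\mathbf u=(u_1,u_2,u_3)$ of smooth functions, define
$$\mathbf p=\mathbf u\times\mathbf u',\qquad \omega_{\mathbf u}=\mathbf p\cdot d(\mathbf u')-\mathbf p'\cdot d\mathbf u,\qquad W_{\mathbf u}=\det(\mathbf u,\mathbf u',\mathbf u'').$$
Thus $\omega_{\mathbf u}$ is a one-form and $W_{\mathbf u}$ is the Wronskian along $X$.

**Lemma A.7.** *For every $Z\in{\rm Vec}(M)$,*
$$\sum_{\rm cyclic}\big[[u_1X,u_2X],[u_3X,Z]\big]=-\omega_{\mathbf u}(Z)\,X.\tag{4}$$
*Moreover, $\omega_{\mathbf u}(X)=2W_{\mathbf u}$.*

*Proof.* Put $Z_1=[X,Z]$ and $Z_2=[X,Z_1]$. We have $[u_1X,u_2X]=p_3X$, and cyclically. Also $[u_kX,Z]=u_kZ_1-(Zu_k)X$. The left side of (4) is therefore
$$(\mathbf p\cdot\mathbf u)Z_2+(\mathbf p\cdot\mathbf u')Z_1-\big(\mathbf u\cdot Z_1\mathbf p+\mathbf p\cdot(Z\mathbf u)'-\mathbf p'\cdot Z\mathbf u\big)X.$$
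The first two terms vanish because $\mathbf p\cdot\mathbf u=\mathbf p\cdot\mathbf u'=0$. Differentiating $\mathbf p\cdot\mathbf u=0$ along $Z_1$ gives $\mathbf u\cdot Z_1\mathbf p=-\mathbf p\cdot Z_1\mathbf u$. Since $(Z\mathbf u)'-Z_1\mathbf u=Z(\mathbf u')$, we obtain (4).

Differentiating $\mathbf p\cdot\mathbf u'=0$ along $X$ gives $\mathbf p'\cdot\mathbf u'=-\mathbf p\cdot\mathbf u''$. Hence $\omega_{\mathbf u}(X)=2\,\mathbf p\cdot\mathbf u''=2W_{\mathbf u}$. ∎

**Proof of Proposition 3.** Let
$$\mathcal L=\{u\in C^\infty(M):uX\in\mathfrak g\}.$$
This is a closed subspace containing $1$ and $f$. It is stable under $u\mapsto u'$, because $[X,uX]=u'X$.

*Step 1: a nonzero endomorphism preserving $\mathfrak g$.* Let $\mathcal E$ be the set of smooth bundle endomorphisms $S$ of $TM$ with $S\mathfrak g\subset\mathfrak g$. It is an associative algebra. It is also stable under the Lie derivative $L_Z$ for $Z\in\mathfrak g$, since
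$$(L_ZS)Y=[Z,SY]-S[Z,Y].$$
By Lemma A.7, the endomorphism $T_{\mathbf u}:Z\mapsto\omega_{\mathbf u}(Z)X$ belongs to $\mathcal E$ for every $\mathbf u\in\mathcal L^3$. Let $\omega$ and $T$ correspond to $\mathbf u=(1,f,f')$, and set
$$q=\omega(X)=2\big(f'f'''-(f'')^2\big).$$
Then $T^2=qT$.

We claim that $q\not\equiv0$. Choose $x$ with $f'(x)\ne0$ and let $\eta(t)=f(e^{tX}(x))$. If $q\equiv0$, then $\ddot\eta/\dot\eta$ is constant on the maximal interval around $0$ where $\dot\eta\neq0$. On that interval $\dot\eta=ce^{\lambda t}$ with $c\ne0$. This cannot vanish at a finite endpoint, so the interval is $\mathbb R$ and $\eta$ is unbounded. That contradicts the compactness of $M$.

*Step 2: an invariant algebra of functions.* Define
$$A=\{a\in C^\infty(M):q^kaT\in\mathcal E\text{ for some integer }k\ge0\}.$$
Multiplying by $T$ increases $k$ by one, so $A$ is a vector space. It is a unital algebra, because
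$$(q^kaT)(q^lbT)=q^{k+l+1}ab\,T.$$
By definition, $qa\in A$ implies $a\in A$. Since $T_{\mathbf u}T=2W_{\mathbf u}T$, the algebra contains $W_{\mathbf u}$ for every $\mathbf u\in\mathcal L^3$. In particular, $q\in A$.

We next show that $ZA\subset A$ for $Z\in\mathfrak g$. If $bT\in\mathcal E$, then
$$q\,(Zb)\,T=\big(L_Z(bT)\big)T-(L_ZT)(bT)\in\mathcal E,$$
so $Zb\in A$. Taking $b=q$ gives $Zq\in A$, and hence $Z(q^k)\in A$ for all $k$. For a general $a\in A$, take $b=q^ka$ with $bT\in\mathcal E$. Then
$$q^kZa=Zb-aZ(q^k)\in A,$$
and therefore $Za\in A$.

Put $\Omega=\{x\in M:q(x)\neq0\}$. In Steps 3 and 4 we assume that some element of $A$ has nonzero differential at some point of $\Omega$. Step 5 treats the other case.

*Step 3: localization.* Choose $x_0\in\Omega$ at which the dimension $r\geq1$ of ${\rm span}\{da(x_0):a\in A\}$ is largest over $\Omega$. By Lemma A.6, $A$ separates $x_0$ from every other point of $M$.

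We must have $r=n$. To see this, choose $a_1,\dots,a_r\in A$ with independent differentials at $x_0$, and complete them to coordinates on a small cube in $\Omega$. By maximality of $r$, every element of $A$ is constant on the slices where $a_1,\dots,a_r$ are constant. If $r<n$, this contradicts the separation of $x_0$.

Now consider
$$\mathcal R=\{\phi\in C^\infty(M):\phi\mathcal L\subset\mathcal L\}.$$
This is a closed unital algebra contained in $\mathcal L$. If $q^kaT\in\mathcal E$ and $u\in\mathcal L$, then
$$q^{k+1}a\,uX=(q^kaT)(uX)\in\mathfrak g.$$
Thus $q\in\mathcal R$, and each $a\in A$ becomes an element of $\mathcal R$ after multiplication by a power of $q$. Since $q(x_0)\ne0$, it follows that $\mathcal R$ also separates $x_0$ from every other point, and that its differentials span $T^*_{x_0}M$.

Choose $\phi_1,\dots,\phi_n\in\mathcal R$ that form coordinates on an open neighborhood $V_0\subset\Omega$ of $x_0$. By compactness of $M\setminus V_0$, we can extend them to $F=(\phi_1,\dots,\phi_N)\in\mathcal R^N$ with $F(x_0)\notin F(M\setminus V_0)$. Choose an open neighborhood $V$ of $x_0$ such that $F(\bar V)$ and $F(M\setminus V_0)$ are disjoint. Let $\chi$ be a smooth function on $\mathbb R^N$ that equals $1$ on the first set and $0$ on the second.

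Given $\phi\in C_c^\infty(V)$, let $\tilde\phi$ be its expression in the coordinates, extended by zero to $\mathbb R^n$. Then $\phi=\psi\circ F$ on all of $M$, where
$$\psi(z)=\chi(z)\,\tilde\phi(z_1,\dots,z_n).$$
Approximating $\psi$ by polynomials in $C^\infty$ gives $\phi\in\mathcal R$. We conclude that $C_c^\infty(V)X\subset\mathfrak g$. Note that $X$ does not vanish on $V$, because $\omega(X)=q\ne0$ there.

*Step 4: from one open set to all of $M$.* Let
$$\mathcal D=\{Y\in{\rm Vec}(M):\phi Y\in\mathfrak g\text{ for all }\phi\in C^\infty(M)\}.$$
By Step 3, this is a nonzero $C^\infty(M)$-module, and it is contained in $\mathfrak g$. The identity $\phi[Z,Y]=[Z,\phi Y]-(Z\phi)Y$ shows that $[\mathfrak g,\mathcal D]\subset\mathcal D$.

The module is invariant under $\overline{\rm Gr}(\mathcal V)$. This group is transitive, since it contains the flows of $\mathfrak g$ and $\mathfrak g(x)=T_xM$ everywhere. Hence the spaces $\mathcal D(x)$ form a subbundle $D$ of positive rank. By a partition of unity, $\mathcal D$ consists of all smooth sections of $D$. In particular, $D$ is involutive.

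Suppose that $D\ne TM$. On a foliation chart for $D$, consider the smooth functions that are constant on plaques. They are invariant under $\mathfrak g$, because for such a function $a$ we have
$$Y(Za)=Z(Ya)-[Z,Y]a=0\qquad(Y\in\mathcal D,\ Z\in\mathfrak g).$$
Some of them have nonzero differential, yet they do not separate the points of a plaque. This contradicts Lemma A.6. Therefore $D=TM$ and $\mathfrak g={\rm Vec}(M)$.

*Step 5: the exceptional case.* Suppose that every element of $A$ has zero differential on $\Omega$. Then $d(q^2)=2q\,dq$ vanishes everywhere, so $q$ is a nonzero constant. Thus $\Omega=M$, and $W_{\mathbf u}$ is constant for every $\mathbf u\in\mathcal L^3$.

For $u\in\mathcal L$, put $\mathbf v=(1,f,f',u)$. Expand the vanishing determinant with rows $\mathbf v,\mathbf v,\mathbf v',\mathbf v''$ along its first row. The cofactors are constants, and the cofactor of $u$ is $\pm q/2\neq0$. Hence
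$$\mathcal L={\rm span}\{1,f,f'\}.$$

In particular, $f''=\alpha+\beta f+\gamma f'$ with constant coefficients. For the function $\eta$ of Step 1, the derivative $\xi=\dot\eta$ is a bounded nonzero solution of $\ddot\xi=\gamma\dot\xi+\beta\xi$ on $\mathbb R$. It is not constant, because $\eta$ is bounded. Such a solution exists only if $\gamma=0$ and $\beta=-\nu^2$ for some $\nu>0$. So $f''=-\nu^2(f-c)$ for a constant $c$, and
$$q=-2\nu^2\big((f')^2+\nu^2(f-c)^2\big).$$

The function $z=(f-c)-if'/\nu$ therefore has constant nonzero modulus, and it satisfies $z'=i\nu z$. Its argument is a smooth map $\theta:M\to\mathbb R/2\pi\mathbb Z$ with $X\theta=\nu$, and $\mathcal L=\mathcal P_\theta$.

The triple $(1,f,f')$ and its derivatives along $X$ are functions of $\theta$. Hence $\omega$ is a pointwise multiple of $d\theta$, and evaluating on $X$ gives $\omega=(q/\nu)\,d\theta$. Since $T\mathfrak g\subset\mathfrak g$, we obtain
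$$Z\theta\in\mathcal P_\theta\qquad\text{for all }Z\in\mathfrak g.$$

The smooth functions of $\theta$ are thus invariant under $\mathfrak g$. As $d\theta$ vanishes nowhere, Lemma A.6 shows that $\theta$ is injective. An injective submersion from a closed manifold to the circle is a diffeomorphism. Finally, $X=\nu\partial_\theta$ and $\mathfrak g=\mathcal LX=\mathcal P_\theta\partial_\theta$, which is the second alternative. ∎
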